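# TESTING ANY HYPOTHESIS ON A KNOWLEDGE NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much harder is it to find evidence in a prerequisite network than to check it? We answer this for every hypothesis on every network, in the worst case over legal states. Let $c$ be the largest fractional certificate value at a legal state, and let $m$ count the nodes whose label alone can change the answer. With $n$ nodes, at most $r$ failed rules and fresh noisy queries, the optimal cost at error $\delta$ lies between $\Omega(\log(m+1)+c\log(1/\delta))$ and $O(c^4\log(m+1)+cr\log n+c\log(1/\delta))$. Under exact rules, two structural numbers thus determine the cost up to a polynomial, and determine it up to constants when $c$ is bounded.

The proof extends the polynomial relations between query measures from total functions to every promise given by a 2-CNF. Deterministic complexity is $O(c^3\log n)$, and it is $O(Q^4\log n)$ in terms of quantum query complexity $Q$. In the second bound, both the exponent and the logarithm are necessary. Finally, we classify all finite rule languages that contain prerequisites. Either small fractional certificates always give a cheap deterministic test, or they always give a cheap randomized test but not always a deterministic one, or constant certificates coexist with testing cost $n^{\Omega(1)}$.

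## 1 INTRODUCTION

An evaluator who is told where to look can often settle a claim with a few queries. Anonymous (2026) makes this precise for a conjunction of capabilities on a prerequisite network: checking a supplied state costs a fractional certificate times $a=\log(1/\delta)$. That work also determines the cost of finding the evidence for private witness networks, and bounds it on general graphs by two covers that can be far apart. We take up the broader question behind it. Given any network and any claim about the state, what decides whether the claim is cheap to test?

Take $t$ skills and $t$ witnesses, where witness $j$ requires every skill except skill $j$, and ask whether some witness is mastered. If skill $i$ is missing, the labels of skill $i$ and witness $i$ settle the question. Finding that skill can still take order $t$ queries. Here the difficulty is visible in the certificates, because the state with every skill and no witness needs a certificate of weight $t$. Now add one rule, that some skill is missing. The expensive state becomes illegal, all certificates have size at most two, and the search remains hard.

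We prove that prerequisite rules cannot hide a hard search in this way. Up to a polynomial and a logarithm, expensive discovery always shows up as expensive verification at some legal state. The results come in four parts.

- **From certificates to a search.** For arbitrary rules on pairs of nodes, a deterministic procedure decides any hypothesis with $O(c^3\log n+cr\log n)$ exact queries (Theorem 3.1). Under exact rules, quantum advantage is at most quartic, times $\log n$ (Corollary 3.2).
- **From exact to noisy answers.** The noisy cost is at most a discovery term free of $\delta$ plus the optimal confidence term $O_\eta(ca)$ (Theorem 4.1). Under exact prerequisite rules, every hypothesis with bounded $c$ costs $\Theta_\eta(\log(m/\delta))$, as noisy binary search does.
- **Which terms are needed.** A three layer network has a hypothesis with an exact three query quantum algorithm and classical cost $\Theta(\log n)$. Linear growth in $r$ is unavoidable, and sensitivity cannot replace $c$ (Propositions 5.1 and 5.2).
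- **Which rules obey the law.** Among finite rule languages containing prerequisites, the deterministic bound holds exactly for the pairwise ones. A randomized bound holds for one further family and fails for all others (Theorem 6.1).

Fractional certificates, maximal monomials and multiplicative weights are known tools, credited in Appendix A. The new step converts certificates at *all* states of a pairwise class into two queries, one of which must make progress unless a rule has failed. The subscript $\eta$ marks constants that depend on the noise level alone. Logarithms without a base are natural.

## 2 MODEL

### 2.1 Rules, hypotheses and queries

A state is a vector $x\in\{0,1\}^V$, with $n=|V|\ge2$. A *literal* is a condition $x_v=b$. A *pairwise rule* is a disjunction of one or two literals on distinct nodes. Fix a set $\mathcal R$ of pairwise rules and an integer $0\le r\le|\mathcal R|\le2n^2$. The legal class $\mathcal X_r$ consists of the states violating at most $r$ rules.

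We speak of a *network* when the rules are $x_v\le x_u$ for the edges $u\to v$ of a DAG. This is the model of Anonymous (2026), and $\mathcal X_0$ is then the set of order ideals. General pairwise rules can also declare two capabilities incompatible, or require one of the two.

The remaining definitions apply to any legal class $\mathcal X\subseteq\{0,1\}^V$. A *hypothesis* is a nonconstant function $f:\mathcal X\to\{0,1\}$. A noisy query returns one label, flipped independently with a fixed probability $0<\eta<1/2$. For $0<\delta\le1/4$, put
$$\mathfrak D(f,\delta)=\inf\ \max_{x\in\mathcal X}\mathbb E_x\tau ,$$
where $\tau$ counts noisy queries and the infimum is over procedures with error at most $\delta$ at every legal state. We write $D$, $R$ and $Q$ for the deterministic, randomized and quantum complexities of $f$ with exact queries. The last two allow error $1/3$.

### 2.2 Three structural numbers

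**Definition 2.1 (Verification coefficient).** A fractional certificate at $y\in\mathcal X$ is a vector $\lambda\ge0$ such that
$$\sum_{v:\,z_v\ne y_v}\lambda_v\ge1\qquad\text{for all } z\in\mathcal X\text{ with } f(z)\ne f(y).\tag{1}$$
The coefficient $c$ is the maximum over $y\in\mathcal X$ of the least total weight $\sum_v\lambda_v$ of such a certificate.

Always $1\le c\le n$. For a conjunction and a positive ideal $I$, the least weight at $I$ is the cover $C_r(G[I],S)$ of Anonymous (2026).

A node is *pivotal* if two legal states that differ only there have different answers. For a network, $m$ is the number of pivotal nodes. For other pairwise rules, set $m=n$.

A *block cube* of dimension $k$ consists of the $2^k$ states obtained from one state by flipping any subfamily of $k$ disjoint nonempty blocks of nodes. The *local degree* $d$ is the largest $k$ for which $\mathcal X$ contains such a cube on which $f$, as a real polynomial in the $k$ flips, has degree $k$.

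**Lemma 2.2 (Standard relations).** *On every legal class,*
$$d\le c^2,\qquad c\le3R,\qquad c,d=O(Q^2),\qquad R\le12\,\mathfrak D(f,\delta),\qquad \mathfrak D(f,\delta)=\Omega_\eta(ca).$$
*On a network, also $R\ge\log_2(1+m/3)$.*

Appendix B derives these from known results.

## 3 VERIFICATION CONTROLS DISCOVERY

**Theorem 3.1 (Exact queries).** *For every set of pairwise rules and every hypothesis on $\mathcal X_r$,*
$$D=O\big(c\,d\log(m+1)+c\,r\log n\big).\tag{2}$$

On the full cube, a query shortens every monomial containing the queried node, whichever answer arrives. On a network, one answer may determine many labels while the other determines just one. We therefore measure progress by literals, and call a literal *heavy* if learning that it is true would remove an $\Omega(1/c)$ share of the remaining monomials.

The certificate at a state shows that the state satisfies some heavy literal. Solutions of pairwise rules are closed under coordinatewise majority, so two heavy literals already cover all of them. We query these two. If neither is true, a rule has failed, and bisection finds it. Appendix C gives the proof.

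**Corollary 3.2 (Speedups under a 2-CNF promise).** *Every Boolean function on the solution set of a 2-CNF satisfies*
$$D=O(c^3\log n),\qquad D=O(R^3\log n),\qquad D=O(Q^4\log n).$$
*If $r$ clauses may fail, then $D=O(Q^2(Q^2+r)\log n)$. On the ideals of any finite poset, $D=O(R^4)$, with no dependence on the poset.*

Each bound follows by substituting Lemma 2.2 into (2).

## 4 CONFIDENCE ENTERS THROUGH ONE ADDITIVE TERM

Repeating each query of Theorem 3.1 would multiply the whole search by $\log(D/\delta)$. A different procedure makes $\log(1/\delta)$ pay only the verification coefficient.

**Theorem 4.1 (The cost of an arbitrary hypothesis).** *Uniformly over pairwise rule sets, budgets $r$, hypotheses on $\mathcal X_r$ and $0<\delta\le1/4$,*
$$\mathfrak D(f,\delta)=O_\eta\big(c^2d\log(m+1)+c\,r\log n+ca\big),\qquad c^2d\le c^4.\tag{3}$$
*On every network,*
$$\mathfrak D(f,\delta)=\Omega_\eta\big(\log(m+1)+ca\big).\tag{4}$$

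The cost is therefore $\Theta_\eta(ca)$ once $a\ge c^3\log(m+1)+r\log n$. On a network with $r=0$, neither bound involves the size, width or degrees of the graph.

The upper bound rests on a covering statement. For $F\subseteq\mathcal R$, let $M_F$ be the set of states satisfying all rules outside $F$, so that $\mathcal X_r=\bigcup_{|F|\le r}M_F$. A *cell* is a nonempty set on which $f$ is constant, obtained from one of these $M_F$ by fixing some labels.

**Theorem 4.2 (Testing from a cover).** *If $L$ cells cover $\mathcal X_r$, then*
$$\mathfrak D(f,\delta)=O_\eta\big(c(\log L+r+a)+r\log n\big).$$

The procedure keeps a weight for each cell, tests heavy literals, and discounts the cells they contradict. A small compensation makes the reciprocal weight of a true cell a supermartingale, which gives validity. The thresholds make the cost of each test proportional to its progress. Theorem 3.1 supplies a cover with $\log L=O(cd\log(m+1)+r\log n)$ (Appendix D).

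A hypothesis is *monotone* if mastering more capabilities cannot make it false. Conjunctions and score thresholds are examples. For these the coefficient can be read off locally.

**Corollary 4.3 (Monotone hypotheses).** *Let $f$ be monotone on the ideals of a network, and let $s$ be the largest number of legal single node flips that change the answer at one state. Then $c=s$, and $\mathfrak D(f,\delta)$ is $\Omega_\eta(\log(m+1)+sa)$ and $O_\eta(s^2\log(m+1)+sa)$.*

## 5 WHAT EACH TERM PAYS FOR

**Proposition 5.1 (Coded diagnostics).** *For every $t=2^h\ge4$ there is a three layer network with $3t-2$ nodes and a hypothesis on its ideals with the following properties.*

1. *It has $c\le5$, $Q\le3$ and $R=\Theta(\log t)$. The quantum algorithm is exact.*
2. *No middle node is pivotal. Delete the middle layer and keep the implications it induced. Then at most two single node flips change the answer at any state, but $c\ge t-1$.*
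3. *Applying a nonconstant total function $g$ of $k\le t$ bits to $k$ disjoint copies gives a network hypothesis with $Q\le6Q(g)$ and $D=\Omega(D(g)\log n)$.*

There are total functions with $D(g)\ge Q(g)^{4-o(1)}$ (Ambainis et al., 2017). By part 3, the exponent and the logarithm in $D=O(Q^4\log n)$ are therefore needed simultaneously.

Part 2 shows that Huang's sensitivity theorem does not extend to networks. It also shows that diagnostics which the hypothesis never mentions can lower its worst case cost from order $t$ to order $\log t$.

**Proposition 5.2 (Failed rules).** *For every $r\ge1$ there is a network with $O(r^3)$ nodes and a hypothesis on $\mathcal X_r$ with $c\le3$ and $R\ge(r+1)/6$.*

The failure budget here simulates the long rule of the introduction. Appendix E proves both propositions.

## 6 WHICH RULE LANGUAGES OBEY THE LAW

Let $\Gamma$ be a finite set of Boolean relations containing the prerequisite relation $x\le y$. A *$\Gamma$-class* is the solution set of finitely many constraints from $\Gamma$. No constraint may fail, and every node can be queried. There are three types of language.

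- **Type I.** Every relation is a conjunction of pairwise rules.
- **Type II.** The language is not of type I. Possibly after exchanging 0 and 1 throughout, every relation is a conjunction of implications, unit clauses and exclusions $\neg(x_1\wedge\dots\wedge x_k)$.
- **Type III.** All other languages.

**Theorem 6.1 (Trichotomy).**

1. *In type I, every hypothesis on every $\Gamma$-class has $D=O(c^3\log n)$.*
2. *In type II, every such hypothesis has $R=O_\Gamma(c^5\log^2n)$. For arbitrarily large $n$, some have $c=O(1)$ and $D=\Omega_\Gamma(n^{1/4})$.*
3. *In type III, for arbitrarily large $n$, some have $c=O(1)$ and $R=\Omega_\Gamma(n^{1/3})$.*

*In particular, $\mathfrak D(f,1/4)$ is bounded by a polynomial in $c$ and $\log n$ on all $\Gamma$-classes if and only if $\Gamma$ has type I or II.*

Allowing a capability to require either of two prerequisites gives a type III language, whose classes are union closed knowledge spaces. Anonymous (2026) shows that such a space has the same conjunction certificates at full mastery as its pairwise envelope. For discovery the two models behave differently: constant certificates guarantee logarithmic cost under pairwise rules, and permit polynomial cost under alternative prerequisites. Appendix F proves the theorem.

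## 7 WHAT THE RESULTS LEAVE OPEN

The exponent of $c$ is not determined. Without noise, our exponent three matches the classical bound for the cube. An OR of $k$ disjoint ANDs of size $k$ shows that it cannot be below two. The additive form (3) spends one more factor $c$. We also do not settle whether type III languages admit superpolynomial quantum speedups.

**Scope.** Both $c$ and the cost are maxima over all legal states, so the results do not characterize cost on a restricted favorable family. Only queries are counted, and the procedures need not run in polynomial time.

## AI USE STATEMENT

A language model developed the results and wrote this manuscript. The proofs have not been checked by a human or a proof assistant. No experiments were run.

## REFERENCES

S. Aaronson. Quantum certificate complexity. *J. Comput. Syst. Sci.*, 2008. arXiv:quant-ph/0210020.

S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. *STOC*, 2021.

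D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.

A. Ambainis, K. Balodis, A. Belovs, T. Lee, M. Santha, and J. Smotrovs. Separations in query complexity based on pointer functions. *J. ACM*, 2017.

A. Ambainis and R. de Wolf. How low can approximate degree and quantum query complexity be for total Boolean functions? *Comput. Complexity*, 2014.

Anonymous. Testing hypotheses with knowledge networks. Submitted to ICLR 2027, 2026.

B. Aspvall, M. Plass, and R. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Inf. Process. Lett.*, 1979.

H.-J. Bandelt, V. Chepoi, A. Dress, and J. Koolen. Combinatorics of lopsided sets. *European J. Combin.*, 2006.

R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM*, 2001.

S. Ben-David. The structure of promises in quantum speedups. *TQC*, 2016. arXiv:1409.3323.

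E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM J. Comput.*, 1997.

E. Böhler, S. Reith, H. Schnoor, and H. Vollmer. Bases for Boolean co-clones. *Inf. Process. Lett.*, 2005.

N. Creignou, P. Kolaitis, and B. Zanuttini. Structure identification of Boolean relations and plain bases for co-clones. *J. Comput. Syst. Sci.*, 2008.

N. Dafni, Y. Filmus, N. Lifshitz, N. Lindzey, and M. Vinyals. Complexity measures on the symmetric group and beyond. *ITCS*, 2021. arXiv:2010.07405.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

Y. Freund, R. Schapire, Y. Singer, and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

Y. Gu, X. Li, and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. arXiv:2502.04632, 2025.

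T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

H. Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. *Ann. of Math.*, 2019.

T. Huffstutler, U. Kapshikar, D. Miloschewsky, and S. Podder. A framework for ruling out quantum speedups. arXiv:2603.29256, 2026.

A. Knop, S. Lovett, S. McGuire, and W. Yuan. Log-rank and lifting for AND-functions. *STOC*, 2021.

N. Linial and M. Saks. Every poset has a central element. *J. Combin. Theory Ser. A*, 1985.

G. Midrijānis. Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168, 2004.

A. Montanaro. Quantum search of partially ordered sets. arXiv:quant-ph/0702196, 2007.

N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.*, 1991.

E. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton, 1941.

## A RELATED WORK

**Query measures under promises.** For total functions, $D=O(c^3)$ follows from Nisan (1991) and Beals et al. (2001), and $D=O(Q^4)$ is due to Aaronson et al. (2021). For arbitrary partial functions, constant $c$ is compatible with polynomial query cost (Aaronson, 2008). Polynomial relations are known for symmetric promises (Ben-David, 2016) and for the symmetric group and related domains (Dafni et al., 2021). Huffstutler et al. (2026) study conditions on promise versions of the usual measures. Our domains need no symmetry. A relation between $D$ and $c$ alone is impossible for them, since parity on a chain has $c\le2$ and $D=\Theta(\log n)$.

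**Searching in posets and concept classes.** Identifying an entire ideal takes order the logarithm of the number of ideals (Linial & Saks, 1985), which is at least the width. Montanaro (2007) treats quantum search for a marked element. Halving bounds for general classes also charge the logarithm of the class size (Hegedűs, 1995). Our bounds concern one decision and avoid this charge.

**Borrowed techniques.** On the cube, maximal monomials contain sensitive blocks. This observation is due to Nisan and Smolensky and was sharpened by Midrijānis (2004). The factorial weighting of monomials, and its use with fractional certificates, come from Aaronson (2008). Knop et al. (2021) use fractional hitting sets of monomials for AND decision trees.

Lemmas B.1 and B.2 are elementary forms of known facts about median and lopsided sets (Bandelt et al., 2006). Our cells act like the specialists of Freund et al. (1997). Asymmetric checks follow Gu et al. (2025) and Anonymous (2026), and backtracking follows Feige et al. (1994). Hadamard addressing appears in Ambainis & de Wolf (2014), and hidden random paths in Aldous (1983).

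| Setting | Known | Here |
|---|---|---|
| Noisy testing on networks | one conjunction; matching discovery bounds for special favorable families | every hypothesis, worst case over states, with optimal confidence term |
| Relations among query measures | $D=O(c^3)$ and $D=O(Q^4)$ on the cube | the same exponents on every 2-CNF promise, with a necessary factor $\log n$ |
| Promises that limit speedups | symmetric and related domains | a classification of the languages containing implication in which $c$ controls $D$ or $R$ |

Table 1: Comparison with the nearest earlier results.

## B PRELIMINARY FACTS

### B.1 Proof of Lemma 2.2

A total Boolean function $g$ of degree $k$ has a point of sensitivity at least $\sqrt k$ (Huang, 2019), and satisfies $k=O(Q(g)^2)$ (Aaronson et al., 2021). Apply both results on a block cube defining $d$. The sensitive blocks are disjoint and each needs certificate weight one, so $d\le c^2$. A node query on this cube is simulated by a query to one flip, so $d=O(Q^2)$. The bound $c=O(Q^2)$ for partial functions is from Aaronson (2008, Section 4).

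If $f(y)\ne f(z)$, a randomized algorithm on input $y$ queries a node where $y$ and $z$ differ with probability at least $1/3$. Three times its query probabilities therefore form a certificate, so $c\le3R$. For the same reason, each pivotal node appears in its random decision tree with probability at least $1/3$. A tree of depth $R$ has at most $2^R-1$ internal vertices, so $2^R-1\ge m/3$.

Given a noisy procedure of expected cost $T$, simulate the noise and stop after $12T$ queries. The error is at most $1/4+1/12$, so $R\le12\mathfrak D$.

Finally, let $N_v$ count the queries at $v$. The sequential change of measure inequality (Garivier & Kaufmann, 2016) gives
$$\mathrm{kl}(1-\eta,\eta)\sum_{v:\,y_v\ne z_v}\mathbb E_yN_v\ge\mathrm{kl}(1-\delta,\delta)=\Omega(a)$$
whenever $f(y)\ne f(z)$. The rescaled counts form a certificate at $y$, so $\mathfrak D=\Omega_\eta(ca)$. □

### B.2 Pairwise classes

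A *pairwise class* $M$ is a nonempty solution set of pairwise rules. It is closed under the coordinatewise majority of three states. A *restriction* of $M$ is a nonempty subset obtained by fixing labels, and is again a pairwise class. A node is *free* in $M$ if it takes both values there, and *fixed* otherwise.

**Lemma B.1 (Pairs suffice).**

(a) *A set of literals is satisfiable in $M$ if all its subsets of size at most two are.*

(b) *If each state of $M$ satisfies a literal from a set $H$, then there are $\ell_1,\ell_2\in H$, possibly equal, such that $\ell_1\vee\ell_2$ holds throughout $M$.*

(c) *If all nodes of $A$ are free in a restriction $M'$, then $M$ and $M'$ have the same projection on $A$.*

*Proof.* For (a), induct on the size of the set. Given at least three literals, take three states that satisfy all but the first, all but the second, and all but the third. Their majority satisfies every literal. Part (b) is (a) applied to the negations of the literals in $H$.

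For (c), combine a pattern occurring on $A$ in $M$ with the literals defining $M'$. Two pattern literals are jointly satisfiable, and so are two defining literals. A mixed pair is satisfiable by freeness. Now apply (a). □

Call free nodes $u,v$ *equivalent* if $x_u\oplus x_v$ is constant on $M$, and choose one representative of each class. By part (c), the representatives that stay free in a restriction serve as representatives for it. We always make this choice. A *face* is a set $A$ of representatives, possibly empty, on which $M$ realizes all $2^{|A|}$ patterns. Write $x_A=\prod_{v\in A}x_v$.

**Lemma B.2 (Expansion in faces).** *Every $g:M\to\mathbb R$ has a unique expansion $g=\sum_A\gamma_Ax_A$ over faces. Let $\mathcal K(g,M)$ consist of all subsets of faces with $\gamma_A\ne0$.*

(a) *If $A$ is maximal in $\mathcal K(g,M)$, then $g$ has degree $|A|$ on a block cube in $M$ whose blocks are the equivalence classes of the nodes of $A$.*

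(b) *For a restriction $M'$, each member of $\mathcal K(g,M')$ belongs to $\mathcal K(g,M)$ and has all its nodes free in $M'$.*

(c) *If $A$ is maximal in $\mathcal K(g,M)$ and all its nodes are free in $M'$, then $g$ is not identically zero on $M'$.*

*Proof.* The representatives determine the state, so monomials in them span all functions. If a set $A$ misses a pattern, the indicator of that pattern vanishes on $M$. This expresses $x_A$ through smaller monomials. Hence the face monomials span.

Next we build a cube for any face $A$. Suppose the current restriction keeps all nodes of $A$ free, so that it realizes all patterns on $A$ by Lemma B.1(c). Let $v\notin A$ be a free representative. We claim that some value of $v$ keeps $A$ free.

Otherwise $x_v=0$ implies a literal $\ell$ on $A$, and $x_v=1$ implies a literal $\ell'$ on $A$. Then $\ell\vee\ell'$ holds throughout the current restriction, which forces $\ell'=\neg\ell$. Thus $v$ is equivalent to a node of $A$, a contradiction. Fixing representatives one at a time, we reach a restriction whose free representatives are exactly $A$. It is the required block cube.

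In any expansion, a maximal face $A$ with $\gamma_A\ne0$ still has coefficient $\gamma_A$ on its cube. This proves linear independence, and also (a).

For (b) and (c), substitute the labels fixed in $M'$. By Lemma B.1(c), the result is an expansion over faces of $M'$. A maximal face whose nodes all stay free keeps its coefficient. □

### B.3 Locating a failed rule

**Lemma B.3.** *Given an unsatisfiable set of pairwise rules, one can find a rule violated by $x$ with $O(\log n)$ exact queries. With $O_\eta(\log(n/\beta))$ noisy queries, one can do so with error at most $\beta\le1/2$.*

*Proof.* Give each rule $\ell\vee\ell'$ the arcs $\neg\ell\to\ell'$ and $\neg\ell'\to\ell$, taking $\ell'=\ell$ for a unit rule. By Aspvall et al. (1979), unsatisfiability means that the two literals of some node reach each other. Querying that node gives a path of length below $2n$ from a true literal to a false one. Bisection finds an arc from a true literal to a false one, and its rule is violated.

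With noise, read the first node with error $\beta/2$. Extend every leaf of the bisection tree by an infinite chain of copies. Call a vertex *good* if its subpath starts true and ends false. At each step, read both ends and the midpoint by majority votes, with total error at most $1/10$. Move to the parent if the vertex appears bad and is not the root. Otherwise move to the child indicated by the midpoint, or to the next copy in a chain.

Consider the number of good vertices minus the number of bad ones on the path from the root. If the root is good, a correct step raises this number by one. Any step lowers it by at most one. By Hoeffding's inequality, after $O(\log(n/\beta))$ steps it exceeds the number of levels of the original tree, except with probability $\beta/2$. The walk is then in the chain of a good leaf. □

## C PROOF OF THEOREM 3.1

**The potential.** For $|F|\le r$, let $M'_F$ be the set of states of $M_F$ that agree with the answers so far. For $b\in\{0,1\}$, put
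$$\mathcal K_{b,F}=\mathcal K(\mathbf 1[f=b],M'_F),\qquad W_b=\sum_{|F|\le r}\ \sum_{A\in\mathcal K_{b,F}}|A|!,$$
where $\mathcal K_{b,F}$ is empty if $M'_F$ is. The integer $W_b$ vanishes exactly when no legal state with answer $b$ remains, and we then output $1-b$. By Lemma B.2(b), it never increases.

By Lemma B.2(a), every member of $\mathcal K_{b,F}$ has size at most $d$. In a network, no two nodes are equivalent in $M_F$. The cubes of that lemma then have singleton blocks, so these members contain only pivotal nodes. This also shows $m\ge1$: otherwise $f$ would be constant on every $M_F$, and all of them contain the empty state. Initially, therefore,
$$W_b\le(2n^2+1)^r(m+1)^d.\tag{5}$$

Call $(F,A)$ a *leading pair of type $b$* if $A$ is maximal in $\mathcal K_{b,F}$, and give it weight $|A|!$. Since $\sum_j\binom kj j!\le e\,k!$, these pairs have total weight at least $W_b/e$.

A literal *removes* $(F,A)$ if imposing it on $M'_F$ leaves no state or fixes a node of $A$. It is *heavy* if, for some $b$, it removes leading pairs of type $b$ of total weight at least $W_b/(ec)$. Learning that a heavy literal is true multiplies that $W_b$ by at most $1-1/(ec)$.

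**Every candidate state satisfies a heavy literal.** Assume $W_0,W_1>0$. Let $F_0$ be the set of violated rules whose nodes have all been queried, so that $|F_0|\le r$. We show that every $y\in M_{F_0}$ satisfies a heavy literal.

If $y$ contradicts an earlier answer, its literal at that node removes every pair. So suppose $y$ agrees with all answers. Put $b=1-f(y)$, and take a certificate $\lambda$ at $y$ of weight at most $c$.

Fix a leading pair $(F,A)$ of type $b$. Since $M'_F$ is nonempty, $F$ contains $F_0$, and hence $y\in M'_F$. Let $T$ be the set of literals of $y$ that do not remove $(F,A)$. Let $M''$ be the restriction of $M'_F$ by $T$, which contains $y$.

Each literal on $A$ is satisfiable in $M'_F$ together with any one member of $T$. By Lemma B.1(a), it is satisfiable together with all of $T$. Thus the nodes of $A$ are free in $M''$, and Lemma B.2(c) gives a state $z\in M''$ with $f(z)=b$.

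The states $y$ and $z$ differ only at nodes where the literal of $y$ removes $(F,A)$. By (1), those nodes have $\lambda$ weight at least one. Summing over the leading pairs gives
$$\sum_v\lambda_v\cdot\big(\text{weight of type $b$ removed by the literal } x_v=y_v\big)\ge W_b/e .$$
Since $\sum_v\lambda_v\le c$, some literal of $y$ is heavy.

**The procedure.** If $M_{F_0}$ is empty, apply Lemma B.3 to $\mathcal R\setminus F_0$. Otherwise Lemma B.1(b) gives heavy literals $\ell_1,\ell_2$ whose disjunction holds on $M_{F_0}$. Query their nodes. If both literals are false, apply Lemma B.3 to the unsatisfiable set
$$(\mathcal R\setminus F_0)\cup\{\neg\ell_1,\neg\ell_2\}.\tag{6}$$

Each application of that lemma adds a violated rule to $F_0$, so there are at most $r$ of them. Every other round uses at most two queries and finds a true heavy literal. By (5), there are $O(cd\log(m+1)+cr\log n)$ such rounds. □

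## D PROOFS FOR NOISY QUERIES

### D.1 A one sided check

**Lemma D.1.** *For any condition on at most two nodes and any $0<\alpha\le1/3$, there is a check with these properties. If the condition is false, the check passes with probability at most $\alpha$ and has expected cost $O_\eta(1)$. If it is true, the check passes with probability at least $8/9$ and has expected cost $O_\eta(\log(1/\alpha))$.*

*Proof.* Majority votes evaluate the condition with error at most $1/4$ at cost $O_\eta(1)$. Starting from $S=0$, add $1$ for each fresh evaluation that says true and $-1$ for each that says false. Pass at $\lceil\log_3(1/\alpha)\rceil$ and fail at $-2$.

If the condition is false, $3^S$ is a supermartingale and the drift of $S$ is at most $-1/2$. If it is true, $3^{-S}$ is a supermartingale and the drift is at least $1/2$. Optional stopping gives all four bounds. □

### D.2 Proof of Theorem 4.2

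A run maintains a weighted list of cells covering $\mathcal X_r$, initially the given cover with unit weights. It also maintains a set $F_0$ of at most $r$ *flagged* rules, initially empty. Every node of a flagged rule will be fixed in every cell.

Let $w(K)$ be the weight of cell $K$, and let $W_b$ now denote the total weight of cells with answer $b$. Put
$$p(\ell)=\sum_{b=0}^1\frac1{W_b}\sum_{\substack{K:\ f=b\text{ on }K\\ \ell\text{ false throughout }K}}w(K).$$
Call $\ell$ *heavy* if $p(\ell)\ge1/c$.

**Every $y\in M_{F_0}$ satisfies a heavy literal.** Let $K$ be a cell obtained from $M_F$, with answer opposite to $f(y)$. Form $z$ by overwriting $y$ with all labels that are fixed in $K$. We check that $z$ satisfies each rule outside $F$.

- If the rule has a literal fixed true in $K$, then $z$ satisfies it.
- If it has a literal fixed false in $K$, then it has another literal that is fixed true.
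- If it has no fixed node, then it is unflagged. So $y$ satisfies it, and hence $z$ does.

Thus $z\in K$. A certificate $\lambda$ at $y$ therefore puts weight at least one on the nodes where the literal of $y$ is false throughout $K$. Averaging over $K$ gives $\sum_v\lambda_v\,p(x_v=y_v)\ge1$. Taking $\sum_v\lambda_v\le c$ proves the claim.

**One run.** Set
$$T=\big\lceil C_\eta\big(c(\log L+r+a)+r\log n\big)\big\rceil,\qquad\beta=1/(16T),$$
where $C_\eta$ is a large constant. Repeat the following round.

1. If $M_{F_0}$ is empty, go to step 4 with the rule set $\mathcal R\setminus F_0$. Otherwise use Lemma B.1(b) to choose heavy $\ell_1,\ell_2$ whose disjunction holds on $M_{F_0}$.
2. Pick $\ell$ uniformly from the two, and check it with $\alpha=1/(32c\,p(\ell))\le1/32$. Put $\mu=(1+\alpha)/2$ if the check passes, and $\mu=1+\alpha$ otherwise. Multiply by $\mu$ the weight of every cell throughout which $\ell$ is false. If some $W_b\le\delta/2$, answer $1-b$.
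3. Check $\neg\ell_1\wedge\neg\ell_2$ with parameter $\beta$. If the check fails, end the round. If it passes, go to step 4 with the rule set (6).
4. Apply Lemma B.3 with error $\beta$. Abandon the run if the output is not in $\mathcal R\setminus F_0$, or if $|F_0|=r$. Otherwise flag the output rule, and split each cell by the labels of that rule's nodes. Each of the at most four nonempty parts inherits the full weight of its cell.

**Validity.** Follow one cell containing the true state $x$ through all splits. Its weight changes only when $\ell$ is false at $x$. In that case, given the past and the choice of $\ell$,
$$\mathbb E[1/\mu]\le\frac{2\alpha+(1-\alpha)}{1+\alpha}=1 .$$
Its reciprocal weight is thus a nonnegative supermartingale starting at one. A wrong answer requires this process to reach $2/\delta$. By Ville's inequality, that has probability at most $\delta/2$.

**Cost.** A *mistake* is a pass of a false condition in step 3, or a wrong output in step 4. The first $T$ rounds contain a mistake with probability at most $2T\beta=1/8$. For the analysis, stop at the first answer, the first mistake or the end of round $T$, whichever comes first.

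Put $\Phi=\log W_0+\log W_1$. It starts at most at $2\log L$ and never falls below $2\log(\delta/4)$. By $\log(1+u)\le u$, step 2 changes it by at most $(\mu-1)p(\ell)$. If $\ell$ is true, then $\mathbb E\mu\le\frac59(1+\alpha)\le\frac35$, so the expected change is at most $-\frac25p(\ell)$. In every case the change is at most $\alpha p(\ell)=1/(32c)$.

Call a round *productive* if $\ell_1$ or $\ell_2$ is true at $x$. Let $p^*\ge1/c$ be the largest value of $p$ among the true ones. Given the past, such a round has
$$\mathbb E\,\Delta\Phi\le-\frac{p^*}5+\frac1{64c}\le-\frac{p^*}6,\qquad
\mathbb E[\text{cost}]=O_\eta\big(1+\log(cp^*)\big)=O_\eta(cp^*).\tag{7}$$

In any other round, $x$ violates an unflagged rule, and step 4 is reached with probability at least $8/9$. Before a mistake, all flagged rules are violated by $x$. Hence step 4 starts at most $r$ times and the run is not abandoned. These other rounds therefore number at most $9r/8$ in expectation. Together they cost $O_\eta(r\log(nT))$ and raise $\Phi$ by $O(r)$, in expectation.

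Summing (7) over the at most $T$ rounds and using the bounds on $\Phi$, the expected cost up to the stopping time is
$$O_\eta\big(c(\log L+a+r)+r\log(nT)\big).\tag{8}$$
For $r\ge1$, the bound $r\le2n^2$ gives $r\log(nT)=O(r\log n)+r\log(T/r)$, and $T/r\ge C_\eta$. So (8) is at most $T/8$ when $C_\eta$ is large enough.

Every round makes a query. By Markov's inequality and the bound on mistakes, the run therefore answers within $T$ queries with probability at least $3/4$. Repeat independent runs, each cut off at $T$ queries, until one answers. The expected cost is at most $4T/3$, and the error is at most $\frac43\cdot\frac\delta2\le\delta$. □

### D.3 Proofs of Theorem 4.1 and Corollary 4.3

For each nonempty $M_F$ on which $f$ is not constant, apply Theorem 3.1 with rules $\mathcal R\setminus F$ and budget zero. Passing to $M_F$ increases none of $c$, $d$ and $m$. The leaves of the resulting tree divide $M_F$ into $2^{O(cd\log(m+1))}$ cells. Every other nonempty $M_F$ is a single cell. Hence $\log L=O(cd\log(m+1)+r\log n)$, and Theorem 4.2 gives (3). Lemma 2.2 gives (4).

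Now let $f$ be monotone and $r=0$. A positive ideal contains a minimal positive ideal $I$. Removing any maximal element of $I$ changes the answer. There are therefore at most $s$ such elements, all pivotal, and their mastery certifies the answer one.

Dually, a negative ideal lies in a maximal negative ideal. The complement of the latter has at most $s$ minimal elements, all pivotal, and their absence certifies the answer zero. Thus $c\le s$, and $c\ge s$ follows from (1). These certificates define a cover with $L\le2(m+1)^s$. Apply Theorem 4.2 and (4). □

## E THE EXAMPLES

We write each node and its label with the same symbol.

*Proof of Proposition 5.1.* Take diagnostics $\mathsf d_j$ for $j\in\mathbb F_2^h$, and nodes $\mathsf l_u,\mathsf w_u$ for nonzero $u\in\mathbb F_2^h$. The rules and the hypothesis are
$$\mathsf w_u\le\mathsf d_j\ \text{ if }\langle u,j\rangle=1,\qquad
\mathsf d_j\le\mathsf l_u\ \text{ if }\langle u,j\rangle=0,\qquad
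f=\bigvee_u(\mathsf w_u\wedge\neg\mathsf l_u).$$
If term $u$ holds, the diagnostics equal the Hadamard codeword $(\langle u,j\rangle)_j$. One quantum query then recovers $u$ with certainty (Bernstein & Vazirani, 1997). The algorithm makes this query and uses two more to test the term named by the result, rejecting if the result is zero. It is correct at every legal state.

A positive state has a certificate of size two. At a negative state, put weight $4/t$ on each diagnostic. Codewords have distance $t/2$, so at most one is at distance below $t/4$ from the diagnostic labels. Put weight one on a node falsifying its term. This gives $c\le5$.

When the diagnostics encode $u$, with all other $\mathsf l$ equal to one and all other $\mathsf w$ equal to zero, the pair $(\mathsf l_u,\mathsf w_u)$ is unconstrained. Hence $m=2(t-1)$. Lemma 2.2 and Theorem 3.1 give $R=\Theta(\log t)$.

For part 2, the induced implications are $\mathsf w_u\le\mathsf l_v$ for all $u\ne v$. At a positive state, only the two nodes of a true term can change the answer. At a negative state, raising $\mathsf w_u$ is legal and changes the answer only if $\mathsf l_u$ is the unique zero of its layer. Lowering $\mathsf l_u$ does so only if $\mathsf w_u$ is the unique one of its layer. So at most two flips change the answer. At the state with all $\mathsf l=1$ and all $\mathsf w=0$, however, flipping any one of the $t-1$ disjoint pairs $\{\mathsf l_u,\mathsf w_u\}$ is legal and changes the answer.

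For part 3, computing and uncomputing $f$ simulates a query of $g$ with six queries. For the lower bound, an adversary keeps the answer of each copy undetermined during its first $D(f)-1$ queries. At the next query to that copy, it commits to a consistent state with the value chosen by an optimal adversary for $g$. This forces $D(g)D(f)$ queries. Finally $n\le3t^2$, so $D(f)=\Omega(\log n)$. □

*Proof of Proposition 5.2.* Take a root $\mathsf o$ and nodes $\mathsf x_i,\mathsf w_i$ for $1\le i\le r+1$. Include all edges $\mathsf o\to\mathsf x_i$. For $i\ne j$, include $r+1$ paths of length two from $\mathsf x_i$ to $\mathsf w_j$, each with its own midpoint. Let $f=\neg\mathsf o\wedge\bigvee_j\mathsf w_j$.

If $\mathsf o=1$, that label is a certificate. If $\mathsf o=0$, the budget forces some $\mathsf x_i=0$. The parallel paths then force $\mathsf w_j=0$ for all $j\ne i$, so $\{\mathsf o,\mathsf x_i,\mathsf w_i\}$ is a certificate.

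Let $y$ be the illegal string whose ones are exactly the nodes $\mathsf x_j$. Draw an index $i$ and a bit $\xi$ uniformly. Starting from $y$, set $\mathsf x_i=0$, and give the label $\xi$ to $\mathsf w_i$ and to all midpoints leading to it. Exactly $r$ rules fail, and $f=\xi$.

Different indices modify disjoint sets of nodes. A tree of depth $q$ therefore leaves its path on $y$ with probability at most $q/(r+1)$. Its success probability is at most $1/2+q/(r+1)$, so $R\ge(r+1)/6$. □

## F PROOF OF THE TRICHOTOMY

Part 1 is Corollary 3.2. The final assertion of the theorem follows from the three parts, because $R/12\le\mathfrak D(f,1/4)=O_\eta(R\log(R+1))$ by Lemma 2.2 and majority voting. Exchanging 0 and 1 changes no complexity measure, so we treat one case from each dual pair.

### F.1 The randomized bound in type II

Merge nodes that imply each other, adding their certificate weights. States become ideals of a poset. Write ${\downarrow}A$ and ${\uparrow}A$ for the downward and upward closures of $A$. Let $k$ bound the width of the exclusions, so that $k$ depends only on $\Gamma$.

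**Candidate sets.** The algorithm maintains a set
$$Y=\{I\text{ an ideal}:\ I\supseteq I_0,\ \ I\not\supseteq B\text{ for all }B\in\mathcal B\},$$
where $I_0$ is an ideal known to be mastered and the forbidden sets $B\in\mathcal B$ have size at most $\max\{k,d\}$. Initially $Y$ is the legal class. An answer one enlarges $I_0$, and an answer zero forbids a singleton. The algorithm stops when $f$ is constant on $Y$, answering arbitrarily if $Y$ is empty.

The functions $I\mapsto\mathbf 1[I\supseteq I']$, for $I'\in Y$, form a triangular basis on $Y$. They are the monomials $x_A$ for antichains $A$ disjoint from $I_0$ with $I_0\cup{\downarrow}A\in Y$. Let $\mathcal K$ be the downward closure of the support of $f$ in this basis, and put $W=\sum_{A\in\mathcal K}|A|!$. When $Y$ shrinks, each $x_A$ vanishes or becomes the basis element $x_{A\setminus I_0}$, so $\mathcal K$ only shrinks.

Let $A$ be maximal in $\mathcal K$, let $z\in Y$ contain $A$, and let $U\supseteq I_0$ be any ideal. The sets
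$$\Big(\big((U\cap z)\cup{\downarrow}A\big)\setminus{\uparrow}A\Big)\cup A',\qquad A'\subseteq A,\tag{9}$$
are ideals between $I_0$ and $z$, so they belong to $Y$. By maximality, $f$ has degree $|A|$ on this cube. In particular $|A|\le d$ and $W\le(n+1)^d$.

**One round.** While $f$ is nonconstant on $Y$, the maximal members of $\mathcal K$ are nonempty and carry weight at least $W/e$. Let $\pi$ be the distribution on them proportional to $|A|!$. Put
$$\epsilon=\frac1{4c},\qquad J=1+\lceil4ecd\log(n+1)\rceil,\qquad U=I_0\cup\{v:\pi(v\in{\downarrow}A)\ge\epsilon\}.$$
The set $U$ is an ideal. Finding a zero in it removes maximal members of $\pi$ mass at least $\epsilon$. There are three cases.

(i) Some $v\in U$ has $\pi(v\in{\uparrow}A)\ge\epsilon$. Query it. Either answer removes mass at least $\epsilon$.

(ii) Case (i) fails and $U\notin Y$. Query a forbidden set contained in $U$. If $x\in Y$, this finds a zero. If no zero is found, stop with an arbitrary answer.

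(iii) Case (i) fails and $U\in Y$. Take a certificate $\lambda$ at $U$ of weight at most $c$. Each node lies in
$$E_A=({\downarrow}A\setminus U)\cup({\uparrow}A\cap U)$$
with $\pi$ probability below $\epsilon$, so $\mathbb E_\pi\lambda(E_A)\le1/4$. Call $A$ *exposed* if $\lambda(E_A)\le1/2$. The exposed sets have mass at least $1/2$.

If $z\in Y$ contains an exposed $A$, the cube (9) contains a state with answer opposite to $f(U)$. That state differs from $U$ only inside $(U\setminus z)\cup E_A$. Hence $\lambda(U\setminus z)\ge1/2$.

Query $\lceil2c\log(3J)\rceil$ independent nodes drawn in proportion to $\lambda$. If no zero in $U$ appears, forbid all exposed sets. By the last inequality, this removes the true state from $Y$ with probability at most $1/(3J)$.

**The total.** Each completed round multiplies $W$ by at most $1-1/(4ec)$, so there are at most $J$ rounds. The true state stays in $Y$ with probability at least $2/3$, and the answer is then correct. Since $d\le c^2$ and $c\le n$, the number of queries is
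$$O\big(J(k+d+c\log J)\big)=O_\Gamma(c^5\log^2n).\qquad\square$$

### F.2 Reducing the lower bounds to two languages

We use the following consequence of Post's lattice (Post, 1941; Böhler et al., 2005; Creignou et al., 2008). Add both unit relations to $\Gamma$. Up to exchanging 0 and 1, conjunction and existential quantification then define $\neg(x\wedge y\wedge z)$ if $\Gamma$ has type II, and $(x\wedge y)\to z$ if it has type III.

Indeed, the polymorphisms form a subclone of $\mathrm M_2$, in the standard notation. The subclones containing majority give type I. Those between $\mathrm S_{10}$ and $\mathrm S_{10}^3$, and their duals, give type II. The rest are $\mathrm E_2$, $\mathrm V_2$ and $\mathrm I_2$.

It therefore suffices to build examples from implications, unit clauses and the relevant ternary rule. To transfer an example to $\Gamma$, replace each rule by its definition, with private auxiliary nodes. Express equality by two implications. Replace unit clauses by equality to one of two guard nodes, and declare the hypothesis false unless the guards read 0 and 1.

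This raises $c$ by at most two. Every original legal state extends to a new one in which each auxiliary label is a fixed function of at most three original labels. Hence $D$ and $R$ fall by a factor of at most three. The new number of nodes is at most a constant times the old number of nodes and rules.

### F.3 Ternary exclusions defeat deterministic search

Let $h$ be even, put $N=2^h$, and let $[\cdot,\cdot]$ be a nondegenerate alternating bilinear form on $\mathbb F_2^h$. Take nodes $\mathsf x_u$ for all $u$ and $\mathsf w_v$ for $v\ne0$, with
$$\mathsf w_v\le\mathsf x_u\ \text{ if }[u,v]=0,\qquad
\neg(\mathsf w_v\wedge\mathsf x_u\wedge\mathsf x_{u+v})\ \text{ if }[u,v]=1,\qquad f=\bigvee_v\mathsf w_v .$$
For each $v$, the excluded pairs are $N/4$ disjoint pairs. So every positive state has at least $N/4$ zeros among the $\mathsf x_u$.

A positive state has a certificate of size one. At a negative state, let $Z=\{u:\mathsf x_u=0\}$, and put weight $32/N$ on each $\mathsf x_u$. If $|Z|\le N/8$, this is already a certificate.

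Otherwise use Parseval's identity,
$$\sum_v\Big(\sum_{u\in Z}(-1)^{[u,v]}\Big)^2=N|Z|.$$
Fewer than $32$ vectors $v$ have an inner sum exceeding $|Z|/2$ in absolute value. Put weight one on their witnesses. For every other $v$, the label $\mathsf w_v=1$ forces at least $|Z|/4>N/32$ nodes of $Z$ to change. Thus $c\le64$.

Run a deterministic tree on the state with all $\mathsf x=1$ and all $\mathsf w=0$. Suppose it makes $q$ queries, with $q+\binom q2<N-1$. Then some $v\ne0$ has an unqueried witness and is not a sum of two queried indices. Master exactly $\mathsf w_v$, the nodes $\mathsf x_u$ with $[u,v]=0$, and the queried nodes $\mathsf x_u$. This is a legal positive state with the same answers.

Hence $D=\Omega(\sqrt N)$. There are $O(N^2)$ rules, so the transfer gives $D=\Omega_\Gamma(n^{1/4})$. □

### F.4 Horn rules defeat randomized search

Put $N=2^h$ and $T=hN$. Take nodes $\mathsf g_{i,u}$ and $\mathsf w_u$ for $0\le i\le T$ and $u\in\{0,1\}^h$. Writing $u'$ for $u$ without its first bit, impose
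$$\mathsf g_{0,0^h}=0,\qquad(\mathsf g_{i+1,u'0}\wedge\mathsf g_{i+1,u'1})\to\mathsf g_{i,u}\quad(i<T),\qquad\mathsf w_v\le\mathsf g_{T,u}\quad(u\ne v).$$
Let $f=\bigvee_v\mathsf w_v$. A zero propagates through the layers, so every legal state has some $\mathsf g_{T,u}=0$. That label and $\mathsf w_u$ determine $f$, so $c\le2$.

Draw independent uniform bits $\omega_1,\dots,\omega_T,\xi$, and put $\omega_i=0$ for $i\le0$. In layer $i$, let the only zero be at the window $(\omega_{i-h+1},\dots,\omega_i)$. Give the witness of the last window the label $\xi$, and set the other witnesses to zero. This state is legal, and $f=\xi$.

Compare a tree of depth $q<N$ with the following simulated run. Its $j$th query is answered truthfully if it concerns a node $\mathsf g_{i,u}$ with $i\le jh$. Otherwise the answer is one for a node $\mathsf g$ and zero for a witness.

The $j$th simulated query depends only on $\omega_1,\dots,\omega_{(j-1)h}$. Any window ending after position $jh$ is uniform and independent of these bits. Each simulated answer is therefore wrong with probability at most $1/N$. The simulated output is independent of $\xi$, so the true run succeeds with probability at most $1/2+q/N$.

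Hence $R\ge N/6$. There are $O(N^2\log N)$ nodes and rules, so the transfer gives $R=\Omega_\Gamma(n^{1/3})$. This completes the proof of Theorem 6.1. □
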